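\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cube}{\{\pm1\}}
\newcommand{\OP}{\mathrm{OP}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}

\title{Separation between Representation Depth and Learning Depth\\ for Deep Quadratic Functions}
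\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Wang and Lee showed that deep quadratic functions on $\cube^d$ can be learned layer by layer in logarithmic depth, and cannot be approximated in constant depth with smooth activations and bounded spectral norms. We ask whether the logarithmic depth is needed to represent these functions or to find them, and we determine both costs with sharp leading constants.

For representation, much less depth suffices. In the same class of networks, with a constant gain $\gamma\ge2$ per layer, the optimal depth is $(1+o(1))\sqrt{\log_\gamma d}$. For learning, logarithmically many stages are necessary in the statistical query model. With $r=o(\log d)$ rounds of polynomially many queries, the optimal inverse squared tolerance is $d^{(1+o(1))(\log_2 d)/r}$. Efficient layerwise training in this model therefore takes $\Theta(\log d)$ stages, whatever the architecture, the norms of the weights, or the preprocessing of the labels.
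\end{abstract}

\section{Introduction}

A network that is trained layer by layer uses its depth for two purposes. Each layer is a step in computing the target, and it is also a chance to examine the data through the features found so far. A depth-separation theorem need not say which of the two accounts for the depth of the learner.

We study this question for deep quadratic functions \cite{RDKL,RWL}. Let $d=2^{L_*}$. A \emph{hierarchy} is a sequence $T=(T_0,\dots,T_{L_*})$ of partitions of $[d]$, where $T_0$ consists of singletons and $T_l$ is obtained by merging the blocks of $T_{l-1}$ in pairs. Put $d_l=|T_l|=2^{-l}d$. The deep quadratic function with hierarchy $T$ is
\begin{equation}\label{eq:target}
 f_T=\sum_{l=1}^{L_*}\frac{\sigma_l}{\sqrt{L_*d_l}},\qquad
 \sigma_l(x)=\sum_{S\in T_l}\prod_{i\in S}x_i .
\end{equation}
For example, one may have $\sigma_1=x_1x_2+x_3x_4+\cdots$ and $\sigma_2=x_1x_2x_3x_4+\cdots$.

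Ren, Wang and Lee \cite{RWL} proved that layerwise coordinate descent learns every $f_T$ in depth $L_*+1$. They also proved that constant-depth networks with smooth activations and controlled spectral norms cannot approximate $f_T$. Their degree bound is doubly exponential in the depth, which leaves a wide gap between the two results. Since a neuron of bounded norm seems able to multiply only boundedly many bits, one might expect that representing $f_T$ already takes depth $\Omega(\log d)$. We show that this is false, and that the learner needs $\Omega(\log d)$ stages for a different reason.

\begin{theorem}[Informal version of Theorems~\ref{thm:rep}, \ref{thm:rounds} and \ref{thm:sep}]
Fix a target $L^2$ error $\eps\in[0,1)$.
\begin{itemize}
\item \textbf{(Representation)} For the networks of \cite{RWL} with a constant gain $\gamma\ge2$ per layer, the least depth at which $f_T$ can be approximated is
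\[(1+o(1))\sqrt{(1-\eps^2)\log_\gamma d}.\]
\item \textbf{(Learning)} To learn $f_T$ in $r=o(\log d)$ rounds of polynomially many statistical queries of tolerance $\tau$, it is necessary and sufficient to have
\[\tau^{-2}=d^{(1-\eps^4+o(1))L_*/r}.\]
Inverse-polynomial tolerance requires $\Omega(\log d)$ rounds.
\end{itemize}
\end{theorem}

The quantity $\tau^{-2}$ plays the role of the sample size. In the depth-$\sqrt{\log d}$ regime, where representation becomes possible, it is still $d^{\Theta(\sqrt{\log d})}$.

\subsection{Our contributions}

\paragraph{Total influence and representation.}
The lower bound on depth comes from the following estimate, which involves neither the dimension nor the width.

\begin{lemma}[Informal version of Lemma~\ref{lem:influence}]
A smooth depth-$L$ network with gain $\gamma\ge2$ per layer has total influence at most $8\gamma^{L(L+3)}$ on the hypercube.
\end{lemma}

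Under Gaussian inputs the Lipschitz constant would give the bound $\gamma^{2L}$. On the hypercube the exponent $L^2$ is attained. We construct networks whose $l$-th layer multiplies roughly $\gamma^{2l}$ features at once, although every weight matrix has bounded norm.

\paragraph{Adaptivity and learning.}
If a learner only measures correlations with the label, Parseval's identity shows that it gains $O(1)$ levels per round. Nonlinear functions of the label can reveal much more. Consider the staircase $y=d^{-1/2}\sum_{k\le d}x_{\pi(1)}\cdots x_{\pi(k)}$, which has $d$ levels. The numbers $\E[yx_i]$, $\E[yx_ix_j]$ and $\E[y^2x_ix_j]$ determine $\pi$, so one round suffices.

Deep quadratic functions also allow levels to be skipped, and we determine the price. Up to lower-order terms, passing level $l$ within a round costs a factor $d_l$ in the tolerance. The lower bound covers arbitrary queries on noiseless labels. Its proof reduces all such queries to a recursion on $2\times2$ matrices.

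\subsection{Related work}

\paragraph{Depth separation and norm constraints.}
Most depth separations bound the size of the shallower network; see \cite{ES,Tel} and, more recently, \cite{KM,Saf}. We work in the norm-constrained setting of \cite{RWL}, whose bounds are the best we know of for this class of networks. The matrix of discrete derivatives in our proof, and its Taylor expansion, come from their Lemmas~B.2 and~B.3. What is new is the estimate of the remainder, which makes their quadratic recursion linear.

Computing parity by averaging a periodic function over many sign patterns is also a known idea. Ardeshir, Hsu and Sanford \cite{AHS} use random signs to reduce the variation norm of a two-layer network. Zhu and Ren \cite{ZR} use a Hadamard matrix and a triangular wave to obtain a small Lipschitz constant, and a single layer of our construction is a smoothed version of theirs. We observe that such a layer loses almost no amplitude, so it can be iterated with growing fan-in, and we prove that the resulting depth is optimal.

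\paragraph{Hierarchical learning and statistical queries.}
Statistical queries were introduced by Kearns \cite{Kea}. Learning along staircases is studied in \cite{ABBBN,ABM}, and the advantage of general queries over correlations in \cite{JMS}. These works concern the total cost of learning. Separations between adaptive and nonadaptive queries appear in \cite{KLNRS,DF}, and revealing a hidden object round by round is a standard scheme in parallel optimization \cite{Nem}. We are not aware of an earlier published bound on the number of rounds for \eqref{eq:target}.

Symmetry and harmonic analysis have been used for lower bounds on learning in \cite{AB,LM}. We also borrow two ideas from quantum information: tree tensor networks \cite{SDV}, and the domination of a permutation-invariant operator by a mixture of tensor powers \cite{CKR}.

\subsection{Notation and conventions}

Inputs are uniform on $\cube^d$, and $d$ is large in terms of the fixed parameters. Logarithms without a subscript have base $2$. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\E[f\chi_S]$, and $x_{\oplus k}$ is $x$ with coordinate $k$ flipped. The total influence of $f$ is \cite{OD}
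\[
 I(f)=\sum_S|S|\hat f(S)^2=\frac14\,\E\sum_{k=1}^d\big(f(x_{\oplus k})-f(x)\big)^2 .
\]
Unmarked norms are Euclidean or $L^2$ norms, and $\odot$ is the entrywise product. Put $T_{\le l}=(T_0,\dots,T_l)$. The summands of \eqref{eq:target} are orthogonal and have squared norm $1/L_*$. Hence $\norm{f_T}=1$, and the first
\[l_\eps=\lceil(1-\eps^2)L_*\rceil\]
summands approximate $f_T$ with error at most $\eps$.

\subsection{Outline}
Sections~\ref{sec:rep} and~\ref{sec:rounds} state the results on representation and learning and explain the proofs. Section~\ref{sec:sep} applies them to layerwise training. Appendix~\ref{app:sw} collects the representation theory we use, and Appendices~\ref{app:rep} and~\ref{app:rounds} contain the full proofs.

\section{The depth needed for representation}\label{sec:rep}

\subsection{Setup and main result}

A depth-$L$ network is given by
\[
 x^{(1)}=x,\qquad x^{(l+1)}=\phi_l\big(W^{(l)}x^{(l)}\big)\quad(l\in[L]),\qquad f(x)=\inprod{a}{x^{(L+1)}} .
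\]
The widths are arbitrary. The map $\phi_l$ acts entrywise, and each neuron may have its own activation.

\begin{assumption}\label{ass}
There are $C_W,C_\phi\ge1$, possibly depending on $d$, such that the \emph{gain} $\gamma=C_WC_\phi$ is at least $2$ and the following hold.
\begin{enumerate}[(a)]
\item $\norm{W^{(l)}}_\OP\le C_W$ for all $l$, and $\norm a\le1$.
\item Every activation $\phi$ is $C^2$, with $|\phi(0)|,\ \norm{\phi'}_\infty,\ \norm{\phi''}_\infty\le C_\phi$.
\item Every activation extends analytically to the strip $|\mathrm{Im}\,z|<1$, and $|\phi(u+\ii v)|\le C_\phi(1+|u|)$ for $|v|\le1/2$.
\end{enumerate}
\end{assumption}

These are conditions (b)--(d) of Assumption~2.1 in \cite{RWL}, with their constants $c_\phi$ and $m_\phi$ equal to $1$. Our lower bound uses only (a) and (b), while our construction satisfies all three.

\begin{lemma}\label{lem:influence}
Under Assumption~\ref{ass}(a,b), a depth-$L$ network satisfies $I(f)\le8\gamma^{L(L+3)}$.
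\end{lemma}

\begin{theorem}[Optimal depth]\label{thm:rep}
Fix $\eps\in[0,1)$ and put $\Lambda=(1-\eps^2)\log_\gamma d$. For every hierarchy $T$ the following hold.
\begin{enumerate}[(a)]
\item If a depth-$L$ network satisfies Assumption~\ref{ass}(a,b) and $\norm{f-f_T}\le\eps$, then $L\ge\sqrt\Lambda-2$.
\item There is a network satisfying Assumption~\ref{ass} with $\norm{f-f_T}\le\eps$, width at most $(L_*+4)d$, and depth at most $\sqrt\Lambda+\frac32\log_\gamma L_*+8$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem is uniform in $\gamma$. At a large constant depth $L$ and gain $\gamma=d^c$, approximation becomes possible at $c=(1+O(1/L))(1-\eps^2)/L^2$. The lower bound of \cite{RWL} covers exponents of order $4^{-L}/L$.

Lemma~\ref{lem:influence} also gives a polynomial of degree at most $8\gamma^{L(L+3)}/\delta^2$ within distance $\delta$ of $f$. For constant $\delta$ this improves Lemma~2.2 of \cite{RWL}. Their lemma has the better dependence on $\delta$.
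\end{remark}

\subsection{Proof sketch}

Let $\cA_l$ be the matrix whose $k$-th column is the change in the output of layer $l$ when $x_k$ is flipped. Passing through the next activation produces a Taylor remainder that is entrywise dominated by a multiple of $M\odot M$, where $M=W^{(l+1)}\cA_l$. The bound $\norm{M\odot M}_\OP\le\norm M_\OP^2$ leads to doubly exponential growth. However, one factor $\norm M_\OP$ can be replaced by the largest column norm of $M$. A column describes a single flip, so the Lipschitz constant controls it. Layer $l$ therefore multiplies the operator norm by only $O(\gamma^{l+1})$.

For the construction, suppose that bits $b_1,\dots,b_k\in\{0,1\}$ are stored along orthogonal vectors of length $A$. A $k\times k$ Hadamard matrix $H$ has norm $\sqrt k$, so a bounded weight matrix can form $Hb$ when $k\approx A^2$. Every entry of $Hb$ is congruent to $\sum_ib_i$ modulo $2$. A periodic activation then produces $k$ copies of the parity, which together have length $\sqrt k\approx A$ again. The gain $\gamma$ has not been used, so the amplitude can grow like $\gamma^l$ and the fan-in like $\gamma^{2l}$. The product of the fan-ins is about $\gamma^{L^2}$.

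\section{The number of rounds needed for learning}\label{sec:rounds}

\subsection{Setup and main result}

\begin{definition}
Let $r,Q\ge1$ and $\tau\in(0,1]$. An \emph{$(r,Q,\tau)$-algorithm} works in $r$ rounds. In each round it submits at most $Q$ functions $q:\cube^d\times\R\to[-1,1]$, chosen using earlier answers and a random seed. For each $q$ it receives a number within $\tau$ of $\E\,q(x,f_T(x))$. Finally it outputs a function $f:\cube^d\to\R$. The algorithm \emph{$\eps$-learns} if $\norm{f-f_T}\le\eps$ with probability at least $1/2$, for every $T$ and every valid way of answering.
\end{definition}

\begin{theorem}[Rounds and tolerance]\label{thm:rounds}
Fix $\eps\in[0,1)$.
\begin{enumerate}[(a)]
\item For every fixed $\zeta\in(0,1-\eps^4)$ there is a constant $C$ such that every $(r,Q,\tau)$-algorithm that $\eps$-learns satisfies
\[
 \log_d\tau^{-2}+C\log\Big(2+\log_d\frac Q\tau\Big)\ \ge\ \frac{\zeta L_*}{r}.
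\]
\item For every $r\ge1$ there is a polynomial-time $(r,d^2,\tau)$-algorithm that $\eps$-learns with
\[
 \log_d\tau^{-2}\ \le\ \frac{(1-\eps^4)L_*+O(\log L_*)}{r}+5 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rounds}
If $Q$ and $1/\tau$ are polynomial in $d$, then $\eps$-learning requires $r=\Omega(\log d)$. If $r=o(\log d)$ and $d^2\le Q\le d^{2^{o(L_*/r)}}$, then the optimal tolerance satisfies $\tau^{-2}=d^{(1-\eps^4+o(1))L_*/r}$.
\end{corollary}
\begin{proof}
In the first case the left side of (a) is $O(1)$. In the second, either $\log_d\tau^{-2}\ge L_*/r$ or the second term of (a) is $o(L_*/r)$. Since $\zeta<1-\eps^4$ is arbitrary, this matches (b).
\end{proof}

\begin{remark}
The doubly logarithmic dependence on $Q$ has the right order. Correlating the label with every product of at most $2^p$ known block parities gains $p$ levels per round, with $d^{O(2^p)}$ queries and inverse-polynomial tolerance. Part (a) also holds, with $\tau=\varsigma/(d\sqrt Q)$, when the answers are perturbed by independent $N(0,\varsigma^2)$ noise with $\varsigma\le1$; see Appendix~\ref{app:lbmain}.
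\end{remark}

\subsection{Proof sketch}

Suppose that $T_{\le l}$ is known and the rest of $T$ is uniformly random. The label takes polynomially many values, so every query can be expanded in polynomially many exponentials of the level sums. It remains to understand correlations of a fixed function with
\[F_T=\exp\Big(\ii\sum_{j>l}\theta_j\sigma_j\Big),\]
viewed as a function of the $n=d_l$ known block parities. The angles $\theta_j$ may be arbitrary.

We decompose $F_T$ under the symmetric group $S_n$. Its components in large irreducible representations are nearly orthogonal to any fixed function, for most $T$. The other components are controlled by the quadratic forms of tensor powers $E^{\otimes n}$ of positive $2\times2$ matrices. Passing from level $j$ to level $j+1$ replaces $E$ by a unitary conjugate of $E\odot E$.

There are now two cases. If at some level the top eigenvalue suffers a relative loss much larger than $1/d_j$, then the tensor power is negligible. Otherwise, after a few initial levels, the ratio of the two eigenvalues shrinks by a factor of about $d_j$ at each level. Two hierarchies that differ only at higher levels are distinguished only at second order in this ratio, and this gives the sharp constant.

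For the upper bound we reweight the inputs by an exponential of the label. Under the new measure, the parities along a path of the tree form a Markov chain, and level $j$ transmits a fraction of about $d_j^{-1/2}$ of a signal. The covariance of two known blocks passes through two such paths. It therefore reveals the level at which the blocks merge, at a cost of about $1/d_j$ per level.

\section{The separation theorem}\label{sec:sep}

\begin{definition}[Layerwise learner]
In each stage, a layerwise learner of width $Q$ and tolerance $\tau$ chooses features $z_1,\dots,z_Q:\cube^d\to[-1,1]$ and a regression target $u:\cube^d\times\R\to[-1,1]$. It receives each correlation $\E[u(x,f_T(x))z_i(x)]$ up to error $\tau$, and then builds one layer. These choices may depend on the earlier stages in any way.
\end{definition}

The correlations determine the population square loss of every linear readout of the features, up to an additive constant. A stage may therefore run any optimizer on that loss for any number of steps. After rescaling, the population version of Algorithm~1 of \cite{RWL} has this form, with the label as its target. Residuals, derivatives of other losses, and nonlinear transforms of the label are also allowed as targets.

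A learner with $r$ stages is an $(r,Q,\tau)$-algorithm. Conversely, the algorithm in Appendix~\ref{app:ub} is a layerwise learner whose layers compute the block parities found so far. Theorems~\ref{thm:rep} and~\ref{thm:rounds} thus give the following.

\begin{theorem}[Representation depth and learning depth]\label{thm:sep}
Fix $\eps\in[0,1)$ and constants $C_W,C_\phi$ with $\gamma\ge2$.
\begin{enumerate}[(a)]
\item The least depth of a network that satisfies Assumption~\ref{ass} and has error at most $\eps$ on $f_T$ is $(1+o(1))\sqrt{(1-\eps^2)\log_\gamma d}$.
\item A layerwise learner of polynomial width and inverse-polynomial tolerance needs $\Omega(\log d)$ stages to $\eps$-learn, and $\log d$ stages suffice. With $\Theta(\sqrt{\log d})$ stages and polynomial width at least $d^2$, the optimal tolerance is $d^{-\Theta(\sqrt{\log d})}$.
\end{enumerate}
\end{theorem}

Part (b) concerns the number of stages. Once the levels of $T$ have been found, the explicit construction of Theorem~\ref{thm:rep}(b) compresses the result to the depth in part (a).

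\section{Conclusion}

Spectrally bounded smooth networks represent deep quadratic functions in depth $\Theta(\sqrt{\log d})$, while efficient statistical learners need $\Theta(\log d)$ rounds to find them. Two limitations remain. The construction uses periodic activations, as does the compilation in Appendix~D of \cite{RWL}, and we make no claim that monotone activations attain the same depth. The bound on rounds is proved in the statistical query model, so it does not restrict algorithms that work with individual examples.

\appendix

\section{Schur--Weyl duality on the hypercube}\label{app:sw}

We identify complex functions on $\cube$ with $\CC^2$ through the orthonormal basis $e_0(z)=1$, $e_1(z)=z$. Functions on $\cube^n$ then form the space $(\CC^2)^{\otimes n}$, with $\inprod gF=\E[\bar gF]$.

\begin{fact}[Schur--Weyl duality; Lectures 4 and 6 of \cite{FH}]
There is an orthogonal decomposition $(\CC^2)^{\otimes n}=\bigoplus_{0\le i\le n/2}\cS_i\otimes\cV_i$ with the following properties. Permutations of the coordinates act only on the factors $\cS_i$. These are pairwise inequivalent irreducible unitary representations of $S_n$, of dimension $\binom ni-\binom n{i-1}$. For an invertible $2\times2$ matrix $E$, the operator $E^{\otimes n}$ acts only on the factors $\cV_i$, by $(\det E)^i\,\mathrm{Sym}^{n-2i}E$. Each $\cV_i$ is irreducible under $U(2)$.
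\end{fact}

\begin{lemma}\label{lem:sw}
Let $1\le k\le n/2$, and let $\Pi$ be the orthogonal projection onto the summands with $i\le k$. For all $g,F\in(\CC^2)^{\otimes n}$ the following hold.
\begin{enumerate}[(a)]
\item For uniform $\pi\in S_n$, we have $\E_\pi|\inprod{g}{(I-\Pi)\pi F}|^2\le(n+1)(k/n)^k\norm g^2\norm F^2$.
\item For $\lambda\in(0,1)$, we have $\norm{\Pi F}^2\le(n+1)\lambda^{-k}\max_E\inprod F{E^{\otimes n}F}$, where $E$ ranges over Hermitian matrices with eigenvalues $1$ and $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard the components $g_i,F_i\in\cS_i\otimes\cV_i$ as matrices with $\dim\cS_i$ rows. By Schur orthogonality, the expectation in (a) equals $\sum_{i>k}\norm{F_ig_i^*}_{\mathrm{HS}}^2/\dim\cS_i$. The numerators sum to at most $\norm g^2\norm F^2$. For $k<i\le n/2$,
\[
 \dim\cS_i=\binom ni\frac{n-2i+1}{n-i+1}\ge\frac1{n+1}\binom nk\ge\frac{(n/k)^k}{n+1}.
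\]

For (b), average $E^{\otimes n}$ over $E=U\,\mathrm{diag}(1,\lambda)\,U^*$ with Haar-distributed $U\in U(2)$. By Schur's lemma, the average acts on summand $i$ as the scalar
\[\frac{\lambda^i+\dots+\lambda^{n-i}}{n-2i+1}\ge\frac{\lambda^i}{n+1}.\]
It therefore dominates $\lambda^k\Pi/(n+1)$.
\end{proof}

\section{Representation proofs}\label{app:rep}

\subsection{The influence bound and the lower bound on depth}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Fix $x$, and let $\cA_l$ have columns $x^{(l+1)}(x_{\oplus k})-x^{(l+1)}(x)$ for $k\in[d]$. Then $\norm{\cA_0}_\OP=2$. Each layer is $\gamma$-Lipschitz, so every column of $M=W^{(l)}\cA_{l-1}$ has norm at most $2C_W\gamma^{l-1}\le2\gamma^l$. Taylor's theorem gives
\[
 \cA_l=\mathrm{diag}\big(\phi_l'(W^{(l)}x^{(l)})\big)M+R,\qquad |R_{jk}|\le\tfrac12C_\phi M_{jk}^2 .
\]
The absolute row sums of $R$ are at most $\frac12C_\phi\norm M_\OP^2$, and its absolute column sums are at most $\frac12C_\phi(2\gamma^l)^2$. By the Schur test, $\norm R_\OP$ is at most the geometric mean of these bounds, which is $C_\phi\gamma^l\norm M_\OP$. Hence
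\[
 \norm{\cA_l}_\OP\le\gamma(1+\gamma^l)\norm{\cA_{l-1}}_\OP .
\]
Since $\gamma\ge2$, we have $\prod_{l\ge1}(1+\gamma^{-l})\le e$, and so $\norm{\cA_L}_\OP\le2e\gamma^{L(L+3)/2}$. Finally, $I(f)=\frac14\E\norm{a^\top\cA_L}^2\le e^2\gamma^{L(L+3)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}(a)]
Put $J=8\gamma^{L(L+3)}$ and $l_0=\lceil\log(JL_*)\rceil$. The functions $g_l=\sigma_l/\sqrt{d_l}$ are orthonormal and homogeneous of degree $2^l$. Lemma~\ref{lem:influence} gives $|\inprod f{g_l}|\le\sqrt{J2^{-l}}\le L_*^{-1/2}2^{-(l-l_0)/2}$. By Bessel's inequality,
\[
 \eps^2\ge\sum_{l_0<l\le L_*}\big(L_*^{-1/2}-\inprod f{g_l}\big)^2
 \ge\frac{L_*-l_0-2\sum_{j\ge1}2^{-j/2}}{L_*}\ge\frac{L_*-l_0-5}{L_*}.
\]
Thus $L(L+3)\log\gamma\ge(1-\eps^2)L_*-\log L_*-9$. This gives $(L+\frac32)^2\ge(1-\delta)\Lambda$ with $\delta=O(\log L_*/L_*)$. Since $\Lambda\le L_*$, we obtain $L+\frac32\ge\sqrt\Lambda-\delta\sqrt{L_*}\ge\sqrt\Lambda-\frac12$.
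\end{proof}

\subsection{The construction}

\begin{lemma}\label{lem:wave}
For every $P>2$ there is a $2P$-periodic function $\psi_P$ with $\psi_P(0)=0$ and $\psi_P(P)\ge P-2$, such that $C_\phi\psi_P$ satisfies Assumption~\ref{ass}(b,c).
\end{lemma}
\begin{proof}
Let $w(t)=\mathrm{dist}(t,2P\mathbb Z)$, let $\varphi$ be the standard Gaussian density, and put $\psi_P=w*\varphi-(w*\varphi)(0)$. Since $w$ is $1$-Lipschitz, $|w*\varphi-w|\le1$, and so $\psi_P(P)\ge P-2$. On the real line, $|\psi_P'|\le1$ and $|\psi_P''|\le\int|\varphi'|=\sqrt{2/\pi}$. The function is entire, and $|\varphi(u+\ii v)|=e^{v^2/2}\varphi(u)$ gives $|\psi_P'(u+\ii v)|\le e^{v^2/2}$. For $|v|\le\frac12$ we conclude that $|\psi_P(u+\ii v)|\le|u|+\frac12e^{1/8}\le1+|u|$.
\end{proof}

We say that a layer \emph{stores} bits $b_1(x),\dots,b_n(x)\in\{0,1\}$ with \emph{amplitude} $A$ if its output is $AVb(x)$, where $V$ is a fixed matrix with orthonormal columns.

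\begin{lemma}[One parity layer]\label{lem:xor}
Suppose that a layer stores $n$ bits with amplitude $A$, and that the bits are divided into groups of size $k$, a power of two. If $P=C_WA/\sqrt k>2$, then one more layer of width $n$, satisfying Assumption~\ref{ass}, stores the parities of the groups with amplitude at least $\gamma A(1-2/P)$.
\end{lemma}
\begin{proof}
Order the bits by groups. Let $H\in\cube^{k\times k}$ be a Hadamard matrix, so that $H^\top H=kI$. Take $W=(P/A)(I_{n/k}\otimes H)V^\top$, which has norm $P\sqrt k/A=C_W$, and use the activation $C_\phi\psi_P$. Each preactivation in a group is $P$ times an integer that is congruent modulo $2$ to the sum of the bits in that group. Hence all $k$ neurons of the group output $C_\phi\psi_P(P)$ times its parity. The new amplitude is $C_\phi\psi_P(P)\sqrt k\ge\gamma A(1-2/P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}(b)]
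We compute the first $l_\eps$ summands of \eqref{eq:target} exactly, using one branch for each. Write $b_S=(1-\chi_S)/2$.

The first weight matrix consists of $l_\eps$ stacked copies of $L_*^{-1/2}I_d$ and has norm at most $1$. With the activation $z\mapsto(L_*^{-1/2}-z)/2$, each branch stores $(b_S)_{S\in T_0}$ with amplitude $L_*^{-1/2}$. All later weight matrices are block diagonal over the branches. Next apply $\lceil\log_\gamma(8L_*^{3/2})\rceil$ layers with weights $C_WI$ and activation $z\mapsto C_\phi z$. The amplitude is now at least $8L_*$.

Then apply $t=\lceil\sqrt\Lambda\rceil+2\le L_*$ parity layers. The $i$-th of them uses groups of size $2^{p_i}$, where
\[0\le p_i\le\lfloor2(i-1)\log\gamma\rfloor,\]
and moves from the bits of a level $j$ to those of level $j+p_i$. We claim that the amplitude after $i\le t$ such layers is at least
\[8L_*\gamma^{i}\Big(1-\frac1{2L_*}\Big)^{i}\ge4L_*\gamma^{i}.\]
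Indeed, the claim for $i-1$ gives $P\ge4L_*$ in layer $i$, and Lemma~\ref{lem:xor} then gives the claim for $i$.

The upper limits on the $p_i$ sum to an integer that is at least
\[t(t-1)\log\gamma-t\ \ge\ t(t-2)\log\gamma\ \ge\ (1-\eps^2)L_*,\]
and hence at least $l_\eps$. In branch $l$ we may therefore arrange that $\sum_ip_i=l$. This branch ends by storing $(b_S)_{S\in T_l}$ with amplitude at least $4$.

It remains to read out
\[
 \sum_{l\le l_\eps}\frac{\sigma_l}{\sqrt{L_*d_l}}=\sum_{l\le l_\eps}\sqrt{\frac{d_l}{L_*}}-\sum_{l\le l_\eps}\frac2{\sqrt{L_*d_l}}\sum_{S\in T_l}b_S ,
\]
where all sums start at $l=1$. The second term needs output weights of total squared norm at most $1/4$. The first is a constant of size at most $\sqrt d$, by Cauchy--Schwarz. We obtain it from $4d$ extra neurons in the last layer with constant activation $1$, again at a cost of at most $1/4$. Thus $\norm a\le1$. The affine and constant activations satisfy Assumption~\ref{ass}, and the depth is
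\[1+\lceil\log_\gamma(8L_*^{3/2})\rceil+t\le\sqrt\Lambda+\tfrac32\log_\gamma L_*+8.\qedhere\]
\end{proof}

\section{Learning proofs}\label{app:rounds}

For the lower bound, fix $\alpha\in(0,1)$ and put $\bar l=\lfloor(1-\alpha)L_*\rfloor$, so that $d_j\ge d^\alpha$ for $j\le\bar l$. Let $k$ be an integer with $1\le k\le d^{\alpha/8}$. For $0\le l<l'\le\bar l$ define
\begin{equation}\label{eq:params}
 \lambda=d^{-1/k},\qquad s=\lceil\log k\rceil+\lceil4/\alpha\rceil,\qquad
 \Delta(l,l')=\sum_{j=l}^{l'-1}\log\frac{d_j}{24L_*^2}.
\end{equation}
Each summand of $\Delta$ lies in $(0,L_*-j-1]$. In particular $\Delta(l,l')\le L_*^2/2$.

\subsection{Decay along the hierarchy}

\begin{lemma}[Entrywise squaring]\label{lem:square}
Let $E$ be a Hermitian $2\times2$ matrix with eigenvalues $1$ and $\rho\in(0,1]$. Then $E\odot E$ has eigenvalues $1-\eta$ and $(1-\eta)\rho'$, where $\eta\in[0,1)$, $\rho'\in(0,1]$, and
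\[\rho'\le\frac{\rho(\rho+\eta)}{(1-\eta)^2}.\]
In particular, $\rho'\le\rho(\rho+6\eta)$ if $\eta\le1/4$.
\end{lemma}
\begin{proof}
The matrix $E\odot E$ is a principal submatrix of $E\otimes E$, so its eigenvalues $1-\eta\ge\nu$ lie in $(0,1]$. Let $a,b$ be the diagonal entries of $E$ and $c$ an off-diagonal entry. Then $a+b=1+\rho$ and $ab-|c|^2=\rho$. The trace and determinant of $E\odot E$ are
\[
 1-\eta+\nu=(1+\rho)^2-2ab,\qquad (1-\eta)\nu=a^2b^2-|c|^4=\rho(2ab-\rho).
\]
Eliminating $ab$ gives $\nu(1-\eta+\rho)=\rho\big(\eta+\rho(1+\rho)\big)$. Since $1-\eta+\rho\ge(1-\eta)(1+\rho)$, we get $\nu\le\rho(\rho+\eta)/(1-\eta)$, which is the first bound. For $\eta\le1/4$ we have $(1-\eta)^{-2}\le1+4\eta$ and $(\rho+\eta)(1+4\eta)\le\rho+6\eta$.
\end{proof}

Fix $T_{\le l}$ and put $n=d_l$. The vector $z=(\chi_S(x))_{S\in T_l}$ is uniform on $\cube^n$. Given real numbers $(\theta_j)_{j>l}$, we regard $F_T=\exp(\ii\sum_{j>l}\theta_j\sigma_j)$ as a function of $z$.

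\begin{lemma}\label{lem:decay}
Let $T$ and $T'$ agree up to level $l'$, where $l<l'\le\bar l$. For all real $(\theta_j)$ and every Hermitian $E$ with eigenvalues $1$ and $\lambda$,
\[
 \inprod{F_T-F_{T'}}{E^{\otimes n}(F_T-F_{T'})}\le4\,d^{2s}\,4^{-\Delta(l,l')}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: moving up the hierarchy.}
For $j\ge l$, let $G_j=\exp(\ii\sum_{j'>j}\theta_{j'}\sigma_{j'})$, regarded as a function of the $d_j$ parities of level $j$. Define $G_j'$ in the same way from $T'$. These are unit vectors, with $G_l=F_T$ and $G_l'=F_{T'}$. The map
\[(V_jg)(z_1,z_2)=e^{\ii\theta_{j+1}z_1z_2}g(z_1z_2)\]
is an isometry from $\CC^2$ to $\CC^2\otimes\CC^2$. It is a unitary followed by the map $e_a\mapsto e_a\otimes e_a$.

For $l\le j<l'$, arrange the blocks of $T_j$ in the pairs given by $T_{j+1}=T_{j+1}'$. Then $G_j=V_j^{\otimes d_{j+1}}G_{j+1}$, and likewise for $G_j'$. Put $E_l=E$ and $E_{j+1}=V_j^*(E_j\otimes E_j)V_j$, which is a unitary conjugate of $E_j\odot E_j$. The quantity to be bounded equals
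\[
 X=\inprod{G_{l'}-G_{l'}'}{E_{l'}^{\otimes d_{l'}}(G_{l'}-G_{l'}')}.
\]
Write the eigenvalues of $E_j$ as $\mu_j\ge\mu_j\rho_j>0$. Lemma~\ref{lem:square}, applied to $E_j/\mu_j$, gives $\mu_{j+1}=\mu_j^2(1-\eta_j)$ with $\eta_j\in[0,1)$, and it bounds $\rho_{j+1}$ in terms of $\rho_j$ and $\eta_j$. Initially $\mu_l=1$ and $\rho_l=\lambda$.

\emph{Step 2: cancellation to second order.}
Let $u,v$ be orthonormal eigenvectors of $E_{l'}$, with $u$ belonging to $\mu_{l'}$. Expand $G_{l'}$ in the product basis formed from $u$ and $v$. The automorphisms of the binary tree above level $l'$ preserve $G_{l'}$ and act transitively on $T_{l'}$. Hence all basis tensors with exactly one factor $v$ have the same coefficient.

The function $G_{l'}'$ is obtained from $G_{l'}$ by permuting the variables. Therefore the two functions have equal coefficients on every basis tensor with at most one factor $v$. Their difference has norm at most $2$, so
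\begin{equation}\label{eq:X}
 X\le4\mu_{l'}^{d_{l'}}\rho_{l'}^2\le4\rho_{l'}^2\exp\Big(-\sum_{j=l}^{l'-1}\eta_jd_{j+1}\Big).
\end{equation}

\emph{Step 3: the two cases.}
If $\eta_jd_{j+1}\ge L_*^2$ for some $j$, then $X\le4e^{-L_*^2}\le4\cdot4^{-\Delta(l,l')}$ and we are done. Otherwise $\eta_j\le2L_*^2/d_j$ for all $l\le j<l'$, and Lemma~\ref{lem:square} gives
\[
 \rho_{j+1}\le\rho_j(\rho_j+\delta_j),\qquad \delta_j=\frac{12L_*^2}{d_j},\qquad \frac1d\le\delta_j\le\delta:=d^{-\alpha/2}.
\]
By \eqref{eq:X} it suffices to show that $\rho_{l'}\le d^s2^{-\Delta(l,l')}$. The right side is at least $1$ if $l'\le l+s$, so assume $l'>l+s$.

Squaring is increasing and $2$-Lipschitz on $[0,1]$, so induction gives $\rho_{l+i}\le\lambda^{2^i}+(2^i-1)\delta$. At $i=\lceil\log k\rceil$ this yields $\rho_{l+i}+\delta\le3k\delta\le d^{-\alpha/4}$. From then on, each step multiplies $\rho_j$ by at most $d^{-\alpha/4}$. Hence $\rho_j\le1/d\le\delta_j$ for $l+s\le j<l'$, and
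\[
 \rho_{l'}\le\prod_{j=l+s}^{l'-1}2\delta_j\le d^s\prod_{j=l}^{l'-1}\frac{24L_*^2}{d_j}=d^s2^{-\Delta(l,l')}.\qedhere
\]
\end{proof}

\subsection{One round of queries}

From now on $T$ is a uniformly random hierarchy.

\begin{lemma}\label{lem:round}
Let $l<l'\le\bar l$. Fix $T_{\le l}$ and a query $q$. On the hierarchies extending $T_{\le l}$, we can write $\E_x\,q(x,f_T(x))=a_1(T)+a_2(T)$ with real functions $a_1,a_2$ such that
\begin{enumerate}[(a)]
\item $|a_1(T)-a_1(T')|\le d^{s+4}2^{-\Delta(l,l')}$ whenever $T_{\le l'}=T'_{\le l'}$;
\item $\E[a_2(T)^2\mid T_{\le l}]^{1/2}\le d^{3-\alpha k/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sqrt{L_*d}\,f_T=A+\sqrt2B$, where
\[
 A=\sum_{j\ge2\text{ even}}2^{j/2}\sigma_j,\qquad B=\sum_{j\text{ odd}}2^{(j-1)/2}\sigma_j .
\]
Both are integers of absolute value less than $d$. For each $x$, Fourier expansion on $\mathbb Z_{2d}^2$ gives, for all integers $-d\le A,B<d$,
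\[
 q\Big(x,\frac{A+\sqrt2B}{\sqrt{L_*d}}\Big)=\sum_{\omega\in\mathbb Z_{2d}^2}q_\omega(x)\,e^{\pi\ii(\omega_1A+\omega_2B)/d},\qquad|q_\omega(x)|\le1 .
\]
Each exponential has the form $\exp(\ii\sum_j\theta_j\sigma_j)$, with angles that depend only on $\omega$. Its factors with $j\le l$ are determined by $T_{\le l}$. We absorb them into $q_\omega$ and take the conditional expectation given $z$. This gives
\[
 \E_x\,q(x,f_T(x))=\sum_\omega\inprod{g_\omega}{F_T^\omega},
\]
where $F_T^\omega$ is $F_T$ with the angles belonging to $\omega$. There are $4d^2$ terms, $\norm{g_\omega}\le1$, and $g_\omega$ depends only on $q$ and $T_{\le l}$. With $\Pi$ as in Lemma~\ref{lem:sw}, put
\[
 a_1(T)=\mathrm{Re}\sum_\omega\inprod{g_\omega}{\Pi F_T^\omega},\qquad
 a_2(T)=\mathrm{Re}\sum_\omega\inprod{g_\omega}{(I-\Pi)F_T^\omega}.
\]

Since $n+1\le2d$ and $\lambda^{-k}=d$, Lemmas~\ref{lem:sw}(b) and~\ref{lem:decay} give
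\[\norm{\Pi(F_T^\omega-F_{T'}^\omega)}\le\sqrt8\,d^{s+1}2^{-\Delta(l,l')}.\]
Summing over $\omega$ proves (a).

Given $T_{\le l}$, the function $F_T^\omega$ is distributed as a uniformly random permutation of the variables of a fixed unit vector. Also $k/n\le d^{-\alpha/2}$. By Lemma~\ref{lem:sw}(a), each term of $a_2$ has root mean square at most $\sqrt{2d}\,d^{-\alpha k/4}$. Minkowski's inequality proves (b).
\end{proof}

\subsection{Proof of the lower bound on rounds}\label{app:lbmain}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}(a)]
Choose $\alpha\in(\eps^2,1)$ with $1-\alpha^2>\zeta$. Put $K=2+\log_d(Q/\tau)$ and $k=\lceil8K/\alpha\rceil$. If $k>d^{\alpha/8}$, then $\log K\ge\alpha L_*/16$, and the claim holds for any $C\ge16/\alpha$. So assume $k\le d^{\alpha/8}$. We will show that the algorithm fails whenever
\begin{equation}\label{eq:budget}
 r\big(\log(1/\tau)+(s+6)L_*\big)\le\Delta(0,\bar l).
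\end{equation}
This suffices. Indeed, $\Delta(0,\bar l)=\frac12(1-\alpha^2)L_*^2-O(L_*\log L_*)\ge\frac12\zeta L_*^2$, so the negation of \eqref{eq:budget} implies $\log_d\tau^{-2}+2s+12\ge\zeta L_*/r$. Moreover $2s+12\le C\log K$ for a constant $C$ depending on $\alpha$.

Assume \eqref{eq:budget}, which implies $r\le L_*$. Put $l_0=0$, and let $l_t$ be the first level with
\[\Delta(l_{t-1},l_t)\ge\log(1/\tau)+(s+5)L_*.\]
Each summand of $\Delta$ is at most $L_*$, so \eqref{eq:budget} ensures that $l_1,\dots,l_r$ exist and $l_r\le\bar l$.

\emph{A simulated run.}
Fix the random seed. In round $t$, answer each query by $\E[a_1(T)\mid T_{\le l_t}]$, where $a_1$ is given by Lemma~\ref{lem:round} with $(l,l')=(l_{t-1},l_t)$. By induction, the queries of round $t$ depend only on $T_{\le l_{t-1}}$, so the lemma applies. The final output $f$ depends only on $T_{\le l_r}$.

By Lemma~\ref{lem:round}(a), a simulated answer differs from the true expectation by at most $\tau/d+|a_2(T)|$. By Lemma~\ref{lem:round}(b) and $\alpha k/4\ge2K$, the root mean square of $a_2$ is at most $\tau/(dQ)$. Thus $|a_2|>\tau/2$ has probability at most $4/(dQ)^2$. By a union bound, all of the at most $rQ$ simulated answers are valid with probability $1-o(1)$.

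Consider the oracle that gives the simulated answer when it is valid, and the true expectation otherwise. This oracle is always valid, and its run coincides with the simulated run with probability $1-o(1)$.

\emph{The error of the simulated run.}
Condition on $T_{\le l_r}$, which fixes $f$, and put $n=d_{l_r}\ge d^\alpha$. If $\norm f>2$, the error exceeds $1$. Otherwise let $P_T$ be the projection onto the monomials $\chi_S$ with $S\in T_j$ and $l_r<j<L_*$. Such a set is a union of $m=2^{j-l_r}$ blocks of $T_{l_r}$, where $2\le m\le n/2$. A given union of $m$ blocks belongs to $T_j$ with probability $(n/m)/\binom nm\le1/(n-1)$. Hence $\E\norm{P_Tf}^2\le4/(n-1)$, whereas $\norm{P_Tf_T}^2\ge\alpha-1/L_*$. With probability $1-o(1)$,
\[
 \norm{f-f_T}\ge\norm{P_Tf_T}-\norm{P_Tf}\ge\sqrt\alpha-o(1)>\eps .
\]
These bounds are uniform in the seed. Averaging shows that the algorithm fails with probability $1-o(1)$ on some $T$.
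\end{proof}

For independent $N(0,\varsigma^2)$ noise, take $\tau=\varsigma/(d\sqrt Q)$, add the noise to the simulated answers, and treat it as part of the seed. In a round where all simulated means are within $\tau$ of the truth, the real and simulated answer vectors are within total variation distance $\sqrt Q\,\tau/\varsigma=1/d$. Since $r\le L_*$, the two runs can again be coupled to coincide with probability $1-o(1)$.

\subsection{The matching algorithm}\label{app:ub}

Put $\theta_j=L_*^{-5/2}d_j^{-1/2}$ for $0\le j\le L_*$, and define
\[
 Y=\sum_{j=0}^{L_*}\theta_j\sigma_j=L_*^{-2}f_T(x)+\theta_0\sum_{i=1}^dx_i .
\]
The second expression shows that $Y$ is a known function of the input and the label. Let $\nu$ be the probability measure with density $e^Y/Z$, where $Z=\E e^Y\ge1$ by Jensen's inequality. By symmetry, $M_j=\E_\nu\chi_B$ is the same for all $B\in T_j$.

\begin{lemma}\label{lem:cov}
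Fix $l$. If distinct blocks $S,S'\in T_l$ first lie in a common block at level $j+1$, then $\E_\nu[\chi_S\chi_{S'}]=M_l^2+\kappa_j$. The numbers $\kappa_l,\dots,\kappa_{L_*-1}$ satisfy
\[
 \kappa_{j+1}\le\frac{\kappa_j}2,\qquad \kappa_j\ge\prod_{i=l}^{j}\frac1{4L_*^5d_i}.
\]
\end{lemma}
\begin{proof}
For $B\in T_j$, let $Y_B$ be the sum of the terms of $Y$ whose blocks are contained in $B$, including $B$ itself. Put $m_j=\E[\chi_Be^{Y_B}]/\E e^{Y_B}$. The two halves of $B$ involve disjoint coordinates, so
\[
 m_0=\tanh\theta_0,\qquad m_j=\frac{m_{j-1}^2+\tanh\theta_j}{1+m_{j-1}^2\tanh\theta_j}.
\]
Since $\theta_{j-1}\le\theta_j\le L_*^{-5/2}$, induction gives $m_j=\theta_j+O(\theta_j^2)$ uniformly in $j$.

Let $\cF_B$ be the $\sigma$-field generated by $\chi_B$ and the coordinates outside $B$. The function $Y-Y_B$ is $\cF_B$-measurable. Let $B'\in T_j$ be a half of $B\in T_{j+1}$. Under $\nu$ and given $\cF_B$, the event $\chi_{B'}=t$ therefore has probability proportional to $(1+m_jt)(1+m_jt\chi_B)$. It follows that
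\[
 \E_\nu[\chi_{B'}\mid\cF_B]=\beta_j(1+\chi_B),\qquad\beta_j=\frac{m_j}{1+m_j^2}.
\]
In particular $M_{L_*}=m_{L_*}$ and $M_j=\beta_j(1+M_{j+1})$. Thus $\beta_j$ and $M_j$ both equal $(1+o(1))\theta_j$, uniformly in $j$.

We have $\cF_B\subset\cF_{B'}$, so we may iterate. For $S\in T_l$ contained in $B\in T_j$,
\[
 \E_\nu[\chi_S-M_l\mid\cF_B]=(\chi_B-M_j)\prod_{i=l}^{j-1}\beta_i .
\]
Now let $B\supset S$ and $B'\supset S'$ be the blocks of $T_j$ that merge at level $j+1$. Condition first on $\cF_B$, for which $\chi_{S'}$ is measurable, and then on $\cF_{B'}$, for which $\chi_B$ is measurable. Using $\chi_B\chi_{B'}=\chi_{B\cup B'}$, we obtain
\[
 \kappa_j=\mathrm{Cov}_\nu(\chi_S,\chi_{S'})=(M_{j+1}-M_j^2)\prod_{i=l}^{j-1}\beta_i^2 .
\]
Here $M_{j+1}-M_j^2=(1+o(1))\theta_{j+1}\ge\theta_j^2/4$ and $\beta_i^2\ge\theta_i^2/4$, which gives the lower bound. Finally, $\kappa_{j+1}/\kappa_j=(\sqrt2+o(1))\beta_j^2\le1/2$.
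\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}(b)]
Suppose that $T_{\le l}$ is known. For all distinct $S,S'\in T_l$, submit the query
\[q_{S,S'}=\chi_S(x)\chi_{S'}(x)\min\{e^{Y-1},1\}.\]
There are at most $d^2$ queries, and they share one regression target.

We first bound the effect of the truncation. Each $\sigma_j$ is a sum of $d_j$ independent signs. By convexity of the exponential,
\[\E e^{tY}\le\exp\Big(\frac{t^2(L_*+1)^2}{2L_*^5}\Big)\le e^{t^2/L_*^3}.\]
Taking $t=L_*^3/2$ gives $\E[e^{Y-1}\mathbf 1_{Y>1}]\le\E e^{t(Y-1)}\le e^{-L_*^3/4}$. If $S$ and $S'$ first merge at level $j+1$, the answer to $q_{S,S'}$ is therefore within $\tau+e^{-L_*^3/4}$ of $(Z/e)(M_l^2+\kappa_j)$.

Let $l<l'\le L_*$, put $\kappa=\prod_{i=l}^{l'-1}(4L_*^5d_i)^{-1}$, and suppose that $\tau\le\kappa/24$. Since $\kappa\ge2^{-O(L_*^2)}$, each answer has error at most $\kappa/12$. By Lemma~\ref{lem:cov}, the value belonging to any $j<l'$ exceeds the values for all larger $j$ by at least $\kappa/(2e)>2\cdot\kappa/12$.

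Consequently, for $l<j\le l'$, the block of $T_j$ containing $S$ is the union of $S$ and the $2^{j-l}-1$ blocks $S'$ with the largest answers. One round followed by sorting thus recovers $T_{\le l'}$.

It remains to divide the levels among the rounds. Give level $i$ the cost $\log(4L_*^5d_i)\le2L_*$. The levels $0,\dots,l_\eps-1$ have total cost
\[
 w=\tfrac12(1-\eps^4)L_*^2+O(L_*\log L_*).
\]
Split them into consecutive groups, closing a group as soon as its cost reaches $w/r$. There are at most $r$ groups, each of cost at most $w/r+2L_*$. With $\log(1/\tau)=w/r+2L_*+5$, one round per group recovers $T_{\le l_\eps}$. The algorithm outputs the first $l_\eps$ summands of \eqref{eq:target}, which have error at most $\eps$. Multiplying $\log(1/\tau)$ by $2/L_*$ gives the stated bound on $\log_d\tau^{-2}$.
\end{proof}

\end{document}
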